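\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Multicalibration and Weak Learning as One Orthogonality Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Globus-Harris, Harrison, Kearns, Roth and Sorrell that, for an affinely closed class $\cH$, every $\cH$-multicalibrated model is Bayes optimal exactly when $\cH$ is a weak learner. Both properties say that no nonzero function of the form $(f^*-v)\ind_S$ is orthogonal to $\cH$, where $f^*$ is the Bayes predictor, $v$ is a constant and $S$ is a set. The proof expands one square and uses no lemmas. It also shows that weak learning depends only on the span of $\cH$, and supplies a converse to the same authors' theorem on transferring multicalibration between classes. Finally we derive their swap regret and boosting bounds from the same expansion.
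\end{abstract}

\section{Introduction}
We return to a question of \citet{scaffolding}: which classes of tests $\cH$ are rich enough that a model multicalibrated against them must be Bayes optimal? \citet{ghkrs}, whom we call GHKRS, answered it in their Theorem 5.2. Among classes closed under affine transformations, these are exactly the weak learners for squared error regression. Their proof translates multicalibration into a statement about losses, and then reasons about losses. We translate in the other direction, turning weak learning into a linear condition. Multicalibration is already linear, and so very little is then left to prove.

\paragraph{Multicalibration}
Let $f^*(x)=\E[y\mid x]$. Predicting the constant $v$ on a set $S$ leaves the \emph{residual} $(f^*-v)\ind_S$. A model $f$ has one residual for each of its level sets, and they add up to $f^*-f$. Multicalibration \citep{hkrr} asks that all of them be orthogonal to $\cH$. Bayes optimality asks that all of them vanish.

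\paragraph{Weak Learning for Regression}
A class $\cH$ is a weak learner if it improves on the best constant prediction on every set where $f^*$ does. By the normal equations of least squares, $\cH$ fails to improve on a constant just when the residual is orthogonal to $\cH$. The predictor $f^*$ fails to improve on it just when the residual vanishes.

\subsection{Our Results}
In Section~\ref{sec:main} we prove the GHKRS theorem by showing that each side is equivalent to one statement:
\[
\text{every residual orthogonal to $\cH$ is zero.}
\]
We know of no earlier simplification of the original proof, so we take it as our baseline. Three parts of it become unnecessary.
\begin{enumerate}
\item \emph{The swap regret theorem.} GHKRS first prove two lemmas that convert correlation into loss improvement and back. One tunes a step size and the other relies on calibration. We need only that $at-bt^2$, with $b\ge0$, is nonpositive for all $t$ exactly when $a=0$.
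\item \emph{The search for a bad level set.} For sufficiency, they decompose the excess loss, select a suboptimal level set, check that the prediction there is the best constant, and convert a weak hypothesis into a violated test. For us the residuals of a multicalibrated model are orthogonal to $\cH$, and hence zero.
\item \emph{The case analysis for necessity.} This is the longest part of their proof. They build a model, bound its loss, suppose that it is not multicalibrated, pass back to losses, locate the offending level set, and split it in two. We write the same model as $f^*-r$ and observe that its only nonzero residual is $r$.
\end{enumerate}

In Section~\ref{sec:relative} the same argument compares $\cH$ with a second class $\cC$. GHKRS show that weak learning relative to $\cC$ suffices to transfer multicalibration from $\cH$ to $\cC$. We find that it is also necessary.

Section~\ref{sec:quant}, which is not needed for the main theorem, shows that the shorter route retains the quantitative results. We recover their Theorems 3.2, 4.3, 4.6 and 5.4 with the same constants. The last two each need a hypothesis that the original proofs use implicitly, and we show that it cannot be omitted. We do not revisit their remaining results on constrained classes or their generalization bounds.

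\subsection{Additional Related Work}
The ingredients of our proof are known. The normal equations are classical, and the square we expand is the one expanded in Lemma 3.3 of GHKRS. The model used for necessity is theirs, and in proving their Theorem 5.4 they note that points where $f=f^*$ contribute no correlation. Our contribution is to isolate the residual condition and to run both directions through it.

\citet{kalai} based boosting for regression on a correlation form of weak learning, and \citet{omni} defined multicalibration through conditional covariances. The nearest analogue of the residual condition that we know is in classification: weak learnability means that no nonzero nonnegative weighting of the examples leaves every hypothesis uncorrelated with the labels \citep[Theorem 5.2]{telgarsky}. \citet{hu} relate the edge of a weak regressor to the target not being orthogonal to the span of the class. \citet{wu} observe that the tests passed by a fixed model form a linear space, and \citet{ye} describe the limit of multicalibration boosting as a projection. The swap regret view of multicalibration is developed by \citet{swap}, and \citet{collab} extend the weak learning condition of GHKRS to several parties.

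\section{Preliminaries}
Fix a distribution $\cD$ on $\cX\times[0,1]$ and a version $f^*:\cX\to[0,1]$ of $\E[y\mid x]$. Sets and functions are measurable. Function classes are nonempty, and their members are square integrable, so that squared errors are finite. We write $\ip{g}{h}=\E[g(x)h(x)]$ and $\|g\|^2=\ip gg$, and call $g$ zero if $\|g\|=0$. A class $\cH$ is \emph{affinely closed} if $ah+b\in\cH$ for all $h\in\cH$ and $a,b\in\R$. Such a class contains the constants.

For $S\subseteq\cX$ let $L_S(g)=\E[(g(x)-y)^2\ind_S(x)]$, and let $L=L_\cX$. We say that $g$ \emph{beats} the constant $v$ on $S$ if $L_S(g)<L_S(v)$. A function $f$ is \emph{Bayes optimal} if $L(f)=L(f^*)$. Since $L(f)-L(f^*)=\|f^*-f\|^2$, this means that $f=f^*$ almost surely.

\begin{definition}[Weak Learning]
$\cH$ is a \emph{weak learner} if, on every set on which $f^*$ beats the best constant, some $h\in\cH$ also beats the best constant.
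\end{definition}

\begin{definition}[Multicalibration]\label{def:mc}
A \emph{model} is a function $f:\cX\to\R$ that takes countably many values on $\{f\ne f^*\}$. It is \emph{$\cH$-multicalibrated} if
\[
\E\big[h(x)(y-v)\ind_{\{f=v\}}(x)\big]=0\qquad\text{for all }h\in\cH,\ v\in\R,
\]
and \emph{calibrated} if this holds for $h=1$.
\end{definition}

\begin{remark}
GHKRS prove their theorem under the convention that all models have countable range, including one built from $f^*$. When $f^*$ has countable range, our models are exactly the functions of countable range, and our definitions coincide with theirs. Definition~\ref{def:mc} lets the same proof cover every distribution. Appendix~\ref{sec:examples} shows that a convention of this kind is unavoidable.
\end{remark}

\begin{definition}[Residual]
A \emph{residual} is a function $r_{S,v}=(f^*-v)\ind_S$ with $S\subseteq\cX$ and $v\in\R$.
\end{definition}

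\section{When Multicalibration Forces Bayes Optimality}\label{sec:main}
We now give the complete proof. The equivalence of (a) and (c) below is Theorem 5.2 of GHKRS.

\begin{theorem}\label{thm:main}
Let $\cH$ be affinely closed. The following are equivalent.
\begin{enumerate}
\item[(a)] $\cH$ is a weak learner.
\item[(b)] Every residual orthogonal to $\cH$ is zero.
\item[(c)] Every $\cH$-multicalibrated model is Bayes optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Leftrightarrow$(b). Let $r=r_{S,v}$. For square integrable $g$, expanding the square and conditioning on $x$ gives
\begin{equation}\label{eq:square}
L_S(v)-L_S(v+g)=2\ip gr-\|g\ind_S\|^2 .
\end{equation}
The members of $\cH$ are the functions $v+th$ with $h\in\cH$ and $t\in\R$, and $2t\ip hr-t^2\|h\ind_S\|^2\le0$ for all $t$ exactly when $\ip hr=0$. For $g=f^*-v$, the right side of \eqref{eq:square} is $\|r\|^2$. Hence
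\begin{equation}\label{eq:dictionary}
\begin{aligned}
r\perp\cH&\iff\text{no member of $\cH$ beats $v$ on $S$},\\
r=0&\iff\text{$f^*$ does not beat $v$ on $S$}.
\end{aligned}
\end{equation}
So (b) says that if no member of $\cH$ beats a constant on a set, then neither does $f^*$. As $\cH$ contains the constants, only a best constant can meet the premise, and this is the contrapositive of (a).

(b)$\Leftrightarrow$(c). The residuals of the level sets of a model $f$ are
\[
r_u:=r_{\{f=u\},u}=(f^*-f)\ind_{\{f=u\}},\qquad u\in\R.
\]
By conditioning on $x$, $f$ is $\cH$-multicalibrated exactly when every $r_u\perp\cH$. Under (b) they then all vanish, so $f=f^*$ almost surely, because countably many level sets cover $\{f\neq f^*\}$.

Conversely, let $r=r_{S,v}\perp\cH$ and put $f=f^*-r$. Since $f=v$ on $S$ and $r$ vanishes off $S$, this is a model, and $r_u=r\ind_{\{f=u\}}$ equals $r$ for $u=v$ and $0$ otherwise. So $f$ is $\cH$-multicalibrated, and (c) gives $r=0$.
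\end{proof}

\begin{remark}
The proof gives three further facts.
\begin{enumerate}
\item The equivalence of (b) and (c) uses no closure property. So (b) answers the question of \citet{scaffolding} for every class, including classes of group indicators.
\item By (b), two affinely closed classes with the same closed linear span are either both weak learners or both not. For example, regression stumps are a weak learner exactly when sums of stumps are.
\item A nonzero $r_{S,v}$ orthogonal to the constants has $v=\E[y\mid x\in S]\in[0,1]$. So Theorem~\ref{thm:main} is unchanged if models must take values in $[0,1]$.
\end{enumerate}
\end{remark}

\section{Weak Learning Against a Second Class}\label{sec:relative}
We next replace the benchmark $f^*$ by a class $\cC$. The implication from (a) to (c) below is Theorem 6.2 of GHKRS.

\begin{definition}[Weak Learning Relative to $\cC$]
$\cH$ is a \emph{weak learner relative to $\cC$} if, on every set on which some member of $\cC$ beats the best constant, some member of $\cH$ does too.
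\end{definition}

\begin{theorem}
Let $\cH$ and $\cC$ be affinely closed. The following are equivalent.
\begin{enumerate}
\item[(a)] $\cH$ is a weak learner relative to $\cC$.
\item[(b)] Every residual orthogonal to $\cH$ is orthogonal to $\cC$.
\item[(c)] Every $\cH$-multicalibrated model is $\cC$-multicalibrated.
\end{enumerate}
\end{theorem}
\begin{proof}
The first line of \eqref{eq:dictionary}, applied to both classes, gives (a)$\Leftrightarrow$(b) as before. Applying (b) to the residuals $r_u$ of a model gives (c). Applying (c) to $f^*-r$, for a residual $r\perp\cH$, gives (b).
\end{proof}

\section{Quantitative Guarantees}\label{sec:quant}
In this section we keep track of the sizes of the terms in \eqref{eq:square}. For a model $f$, let $p_v=\Pr[f(x)=v]$ and let $r_v$ be as above. The multicalibration error used by GHKRS and the excess loss are
\[
K_2(f,h)=\sum_{v}\frac{\ip h{r_v}^2}{p_v},\qquad L(f)-L(f^*)=\sum_v\|r_v\|^2,
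\]
with sums over those $v$ for which $p_v>0$. Let $\cH_B=\{h\in\cH:\sup_x h(x)^2\le B\}$.

\subsection{Correlation and Swap Regret}
\begin{lemma}\label{lem:swap}
Let $\cH$ be affinely closed, $h\in\cH$ and $r=r_{S,v}$. Reading $0/0$ as $0$, we have
\begin{align}
L_S(v)-L_S(h')&=\ip hr^2/\|h\ind_S\|^2\quad\text{for some }h'\in\cH,\label{eq:lower}\\
L_S(v)-L_S(h)&\le2\ip hr-2\ip vr.\label{eq:upper}
\end{align}
\end{lemma}
\begin{proof}
In \eqref{eq:square}, take first $g=th$ with $t=\ip hr/\|h\ind_S\|^2$, and then $g=h-v$.
\end{proof}

Taking $S=\{f=v\}$ and dividing by $p_v$ gives Theorem 3.2 of GHKRS. By \eqref{eq:lower}, a conditional correlation of at least $\alpha>0$ yields a conditional improvement of at least $\alpha^2/\E[h(x)^2\mid f(x)=v]$. If $f$ is calibrated then $\ip vr=0$, so by \eqref{eq:upper} an improvement of at least $\alpha$ yields a correlation of at least $\alpha/2$.

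\subsection{Approximate Bayes Optimality}
\begin{definition}[Weak Learning with a Margin]
A class $\cG$ is a \emph{$(\gamma,\rho)$-weak learner} if the following holds for every set $S$ of mass $p>\rho$, with $\mu=\E[y\mid x\in S]$. If $L_S(\mu)-L_S(f^*)>\gamma p$, then $L_S(\mu)-L_S(h)>\gamma p$ for some $h\in\cG$.
\end{definition}

\begin{lemma}\label{lem:margin}
Let $\cG$ be a $(\gamma,\rho)$-weak learner containing the constants in $[0,1]$. Let $S$ have mass $p>\rho$, and put $\Delta=\sup_{h\in\cG}(L_S(v)-L_S(h))$. If $\Delta\le\gamma p$, then $\|r_{S,v}\|^2\le\Delta+\gamma p$.
\end{lemma}
\begin{proof}
Since $L_S(\mu)\le L_S(v)$, no member of $\cG$ beats $\mu$ by more than $\gamma p$. Hence $L_S(\mu)-L_S(f^*)\le\gamma p$. Since $\mu\in\cG$, also $L_S(v)-L_S(\mu)\le\Delta$. The two left sides add up to $\|r_{S,v}\|^2$.
\end{proof}

\begin{theorem}\label{thm:approx}
Let $\cH$ be affinely closed, $\gamma>0$, and $m$ a positive integer.
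\begin{enumerate}
\item Suppose $\cH_1$ is a $(\gamma,\gamma/m)$-weak learner. If $f:\cX\to[0,1]$ takes $m$ values and $K_2(f,h)\le\gamma^3/(16m)$ for all $h\in\cH_1$, then $L(f)\le L(f^*)+3\gamma$.
\item Suppose $\cH$ is not a $(\gamma,\gamma/m)$-weak learner. Then some calibrated model $f:\cX\to[0,1]$ has $K_2(f,h)\le\gamma$ for all $h\in\cH_1$, and yet $L(f)>L(f^*)+\gamma^2/m$.
\end{enumerate}
\end{theorem}

\begin{remark}
This is Theorem 5.4 of GHKRS, except that they state the hypothesis of part 1 for $\cH$. Their proof uses the weak hypothesis as a member of $\cH_1$, and Appendix~\ref{sec:examples} shows that the statement is false without this requirement.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For part 1, first let $p_v>\gamma/m$. Every $h\in\cH_1$, including the constant $v$, has
\[
\ip h{r_v}^2\le p_v\gamma^3/(16m)\le(\gamma p_v/4)^2.
\]
By \eqref{eq:upper}, Lemma~\ref{lem:margin} applies with $\cG=\cH_1$ and gives $\|r_v\|^2\le2\gamma p_v$. Each of the at most $m$ other level sets has $\|r_v\|^2\le p_v\le\gamma/m$. The total is at most $3\gamma$.

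For part 2, let $S$, of mass $p>\gamma/m$, witness the failure. Put $r=r_{S,\mu}$ and $f=f^*-r$. This model is calibrated because $\ip1r=0$, and its excess loss is $\|r\|^2>\gamma p>\gamma^2/m$. For $h\in\cH_1$ we have $\|h\ind_S\|^2\le p\le p_\mu$, so \eqref{eq:lower} gives $K_2(f,h)=\ip hr^2/p_\mu\le\gamma p\le\gamma$.
\end{proof}

\subsection{Analysis of Level Set Boosting}
The algorithm LSBoost of GHKRS takes an integer $m\ge2$ and starts from a model $f_0$ with values in $\{0,1/m,\dots,1\}$. In round $t$, an oracle replaces $f_{t-1}$ on each of its level sets by a least squares fit from $\cH$. Rounding to the nearest grid point gives $f_t$. The algorithm stops at the first $T$ with $L(f_{T-1})-L(f_T)<1/m$ and returns $f=f_{T-1}$.

\begin{theorem}\label{thm:alg}
Let $\cH$ contain the constants. Then $T\le m$, and the output has the following properties.
\begin{enumerate}
\item If $\cH$ is affinely closed, then $K_2(f,h)\le2B/m$ for all $B>0$ and $h\in\cH_B$.
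\item If $\cH$ is a $(\gamma,0)$-weak learner with $0<\gamma\le1$, then $L(f)\le L(f^*)+\gamma+2/(\gamma m)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The choices $m=2B/\alpha$ and $m=2/\gamma^2$, which GHKRS treat as integers, give their Theorems 4.3 and 4.6. The latter does not mention constants, although their standing assumption of affine closure supplies them. Without constants it fails for $y\equiv1$ and $\cH=\{0\}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The stopping rule gives $T-1\le mL(f_0)$, so $T\le m$ unless $L(f_0)=1$. In that case $y=1-f_0(x)\in\{0,1\}$ almost surely, so $L(f_1)=0$ and $T=2$.

Let $\Delta_v=\sup_{h\in\cH}(L_S(v)-L_S(h))\ge0$ for $S=\{f=v\}$. Before rounding, round $T$ lowers the loss by $\sum_v\Delta_v$. Rounding costs at most $1/m$: clipping to $[0,1]$ cannot raise the loss, and the remaining move has length at most $1/(2m)$ in an interval where the loss is $2$-Lipschitz. Hence $\sum_v\Delta_v<2/m$.

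For part 1, \eqref{eq:lower} gives $\ip h{r_v}^2/p_v\le B\Delta_v$. For part 2, we have $\|r_v\|^2\le\gamma p_v+\Delta_v/\gamma$. This follows from Lemma~\ref{lem:margin} if $\Delta_v\le\gamma p_v$, and from $\|r_v\|^2\le p_v$ otherwise. Summing over $v$ proves both parts.
\end{proof}

\appendix
\section{Why the Hypotheses Are Needed}\label{sec:examples}
The first two examples show that, for a general distribution, neither ``all functions of countable range'' nor ``all functions'' can serve as the class of models in Theorem~\ref{thm:main}. The third concerns Theorem~\ref{thm:approx}.

\paragraph{Models of countable range only}
Let $x$ be uniform on $[0,1]$ and $y=x$. Let $\cH$ consist of the affine functions of $g(x)=\min(x,1/2)$. Weak learning fails on $[1/2,1]$. Any $f$ of countable range has a level set $S$ that meets $[0,1/2)$ in positive measure. For independent uniform points $x,x'$ of $S$,
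\[
2\,\mathrm{Cov}(g(x),y\mid S)=\E[(g(x)-g(x'))(x-x')]>0.
\]
Multicalibration against $1$ and $g$ would make this covariance zero. So no function of countable range is multicalibrated, and (c), restricted to such functions, holds vacuously while (a) fails.

\paragraph{Arbitrary models}
Let $x=(u,s)$ be uniform on $[1/4,3/4]\times\{-1/4,1/4\}$ and $y=u+s$. Let $\cH$ consist of the bounded functions of $u$. The function $f(x)=u$ satisfies $\E[h(x)(y-f(x))\mid f(x)]=0$ for every $h\in\cH$, and it is not Bayes optimal. Yet $\cH$ is a weak learner. Indeed, if $r_{S,v}\perp\cH$, then
\[
\sum_{s:\,(u,s)\in S}(u+s-v)=0\qquad\text{for almost every }u.
\]
A nonempty sum of this form vanishes only if $u\in\{v-1/4,\,v,\,v+1/4\}$. So $S$ is null, which proves (b) and hence (a).

\paragraph{Unbounded weak hypotheses}
Let $\cX=\R$, let $x$ be uniform on $\{0,1\}$, and let $y=x$. The class $\cH$ of affine functions contains a Bayes optimal predictor, so it is a $(\gamma,\rho)$-weak learner for all parameters. But $\cH_1$ contains only constants. Thus $f\equiv1/2$ has $K_2(f,h)=0$ for all $h\in\cH_1$, while its excess loss is $1/4$. This exceeds $3\gamma$ whenever $\gamma<1/12$.

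\end{document}
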